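# Robust Losses for Noisy Pairwise Comparisons Without Noise Rates: A Sharp Threshold at Class Prior 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when risk minimization on similar/dissimilar pairs can tolerate conditional noise without using the noise rates. We allow any loss that depends on the predictions and noisy labels of $k$ pairs. The loss must select an $\epsilon$-optimal classifier from every class whose best member beats the majority rule by $\epsilon$. Such losses exist for all $\epsilon>0$ if and only if the majority class has prior at least $2/3$. Above this threshold, the optimal number of pairs is $\Theta(\epsilon^{-1/2}\log(1/\epsilon))$, however strong the noise. Below it, the number of pairs must grow polynomially as the noisy labels become uninformative, even if the prior is known.

**Keywords:** Pairwise comparisons, conditional noise, robust losses, lower bounds, incomplete polynomials

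## 1. Introduction

A binary classifier can be trained from annotations that only say whether two examples share a class. Bao et al. (2018) use similar pairs together with unlabeled data. Shimada et al. (2021) express the classification risk through similar/dissimilar (SD) labels. Bao et al. (2022) relate pairwise and pointwise errors.

SD labels are often wrong, and similar and dissimilar pairs may be mislabeled at different rates $\eta_S$ and $\eta_D$. Dan et al. (2021) correct or reweight the loss using these rates. The RoLNiP method of Maheshwara and Manwani (2022) builds on symmetric losses (Manwani and Sastry, 2013; Ghosh et al., 2015). It needs no noise rate when $\eta_S=\eta_D<1/2$. Otherwise it rescales the loss using rates estimated from "perfect" pairs, whose clean SD label is certain. We ask whether a better loss could remove the rates in this case too.

Work on noisy class labels suggests a way forward. Among single-example losses, symmetry characterizes a strong form of robustness to uniform noise (van Rooyen et al., 2015). Losses that couple several examples, such as the determinant loss (Xu et al., 2019) and the peer loss (Liu and Guo, 2020), can also cancel unknown conditional noise. They do not in general optimize accuracy. Indeed, Bakshi and Maity (2023) show that the Bayes classifier is then identifiable only for two balanced classes.

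Casalaina-Martin et al. (2017) study how many observations a loss needs, using the fact that its expectation is a polynomial. In peer prediction, Kong (2022) constructs mechanisms by polynomial approximation, and Aznag et al. (2026) restrict them by divisibility arguments. We adopt this polynomial viewpoint. To our knowledge, neither a rate-free loss for accuracy under conditional SD noise nor a lower bound for such losses was known.

#### Our Contributions:

Let $\pi_+>1/2$ be the majority prior, and let $\epsilon$ be the tolerated excess error.

1. **Construction.** For $\pi_+\ge2/3$, one loss works for all $\eta_S+\eta_D<1$. It uses $O(\epsilon^{-1/2}\log(1/\epsilon))$ pairs if $\pi_+>2/3$, and $O(\epsilon^{-5/2})$ pairs at $2/3$. It needs neither perfect pairs nor the exact prior (Theorem 1).
2. **Impossibility.** For $\pi_+<2/3$ and small fixed $\epsilon$, no number of pairs suffices. If the noise is restricted to $1-\eta_S-\eta_D>\rho_0$, the number required is $\rho_0^{-\Theta(1)}$ (Theorem 2 and Proposition 1).
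3. **Optimality.** At every prior, $\Omega(\epsilon^{-1/2}\log(1/\epsilon))$ pairs are necessary. Hence the construction is optimal above the threshold, and exact robustness is impossible (Theorem 3).

The lower bounds extend to bounded losses that also read the features, provided that their guarantee is uniform over distributions (Proposition 2). Like the theorems for RoLNiP, our results concern population risks.

## 2. Learning with Several Noisy Pairs

### 2.1 Data and Noise Model

Let $(x,y)$ and $(x',y')$ be independent draws from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. The class priors satisfy $0<\pi_-<\pi_+$. The SD label $yy'$ is flipped with probability $\eta_S$ if it equals $1$, and with probability $\eta_D$ otherwise. Given $yy'$, the flip is independent of the examples. Write $\tilde\tau$ for the observed label, and put
$$\mu=\pi_+-\pi_-,\qquad \rho=1-\eta_S-\eta_D>0,\qquad \alpha=\eta_D-\eta_S .$$
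Then
$$\mathbb E[\tilde\tau\mid x,y,x',y']=\alpha+\rho\,yy'. \tag{1}$$

For a real-valued classifier $f$, let $a(x)=\mathbb I[f(x)\le0]$, and let $R(f)$ be its clean error. We use three quantities:
$$p=\mathbb E\,a(x),\qquad G=\pi_--R(f)=-\mathbb E[y\,a(x)],\qquad s=G+\mu p=-\operatorname{Cov}(y,a(x)).$$
We call $G$ the *gain* over the majority rule. Note that $|G|\le p$ and $|s|\le1$.

### 2.2 Robustness Criterion

A *$k$-pair loss* is a measurable real function $\Lambda$ of $(f(x_i),f(x_i'),\tilde\tau_i)_{i=1}^k$. Its noisy risk $R^\eta_\Lambda(f)$ is its expectation over $k$ independent noisy pairs. The loss may depend on $\pi_+$, but not on the noise rates. RoLNiP for uniform noise has this form with $k=1$.

**Definition.** A loss $\Lambda$ is *$(\epsilon,\rho_0)$-robust* at the prior $\pi_+$ if
$$R(f_1)+\epsilon\le\min\{R(f_2),\pi_-\}\quad\Longrightarrow\quad R^\eta_\Lambda(f_1)<R^\eta_\Lambda(f_2) \tag{2}$$
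for all $P$ with that prior, all noise rates with $\rho>\rho_0$, and all $f_1,f_2$. It is *$\epsilon$-robust* if this holds with $\rho_0=0$.

Equivalently, take any finite class containing a classifier of gain at least $\epsilon$. Then every minimizer of the noisy risk over that class has excess error below $\epsilon$. This is an approximate form of the accuracy-based criterion of Manwani and Sastry (2013). Section 4.4 shows that some requirement of positive gain is unavoidable.

### 2.3 What Do Pairs Reveal That Noisy Class Labels Do Not?

Write $a_i=a(x_i)$ and $a_i'=a(x_i')$. By (1),
$$A_1:=\mathbb E[\tilde\tau_1(a_2-a_1)]=\rho\mu s,\qquad A_2:=\mathbb E[\tilde\tau_1(a_2-a_1)(a_2'-a_1')]=\rho s^2. \tag{3}$$
The first moment is the analogue of the peer loss. The second uses both ends of a pair. Together they give $G=\mu(A_2/A_1-p)$ whenever $s\ne0$.

Thus the gain is identifiable at every known prior. The question is whether the expectation of a fixed loss can order classifiers by it.

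## 3. Robust Learning When the Prior Is at Least 2/3

A product of $j$ moments from (3) equals $\rho^j$ times a multiple of $s^i$, with $j\le i\le2j$. Linear combinations of these powers are *incomplete polynomials*. They can approximate arbitrary continuous functions on $[1/4,1]$, and on no longer interval ending at $1$ (Lorentz, 1977; Saff and Varga, 1978; von Golitschek, 1980).

For classifiers of nonnegative gain, $s/(\mu p)$ ranges over $[1,1+1/\mu]$. The endpoints have ratio at most $4$ exactly when $\pi_+\ge2/3$. This explains the threshold.

### 3.1 Two Polynomial Approximations

Both lemmas use classical devices (see Borwein and Erdélyi, 1995). We prove the quantitative forms that we need.

**Lemma 1.** *For integers $m,\lambda\ge1$, there is a real polynomial $H(u)=\sum_{i=m}^{2m-1}c_iu^i$ such that $|1-H(u)|\le e^{\lambda^2/m}(4u)^{-\lambda}$ on $(0,1]$.*

**Proof.** Müntz's formula states that, for distinct $q,q_i>-1/2$, the $L^2[0,1]$ distance from $t^q$ to the span of the $t^{q_i}$ is $(2q+1)^{-1/2}\prod_i|q-q_i|/(q+q_i+1)$.

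Take $q=\lambda-1/2$ and $q_i=q+i$ for $m\le i<2m$. We obtain $V(t)=1-\sum_{i=m}^{2m-1}b_it^i$ with $\|t^{\lambda-1/2}V\|_2=\delta/\sqrt{2\lambda}$, where
$$\delta=\prod_{i=m}^{2m-1}\frac{i}{i+2\lambda}=\prod_{i=0}^{2\lambda-1}\frac{m+i}{2m+i}\le\prod_{i=0}^{2\lambda-1}\frac{e^{i/(2m)}}2\le4^{-\lambda}e^{\lambda^2/m}.$$
Define $1-H(u)=2\lambda u^{-2\lambda}\int_0^ut^{2\lambda-1}V(t)\,dt$. Then $H$ has the required form, and Cauchy–Schwarz gives $|1-H(u)|\le\delta u^{-\lambda}$. ∎

**Lemma 2.** *For an integer $J\ge1$ and $\gamma\in(0,1)$, there is a polynomial $w(p)$ divisible by $p^J$, of degree at most $10J/\sqrt\gamma$, with $0\le w\le1$ on $[0,1]$ and $w\ge1-2^{-J}$ on $[\gamma,1]$.*

**Proof.** Let $N=\lceil4/\sqrt\gamma\rceil$. The Fejér kernel $F(\sin^2\vartheta)=\sin^2(N\vartheta)/(N^2\sin^2\vartheta)$ defines a polynomial $F$ of degree $N-1$. It satisfies $0\le F(t)\le1/(N^2t)$ on $(0,1]$. If $t\le N^{-2}$, we can take $0\le N\vartheta\le\pi/2$, so $F(t)\ge4/\pi^2>0.4$.

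Let $w(p)$ be $\int_0^pt^{J-1}F(t)^{2J}dt$, normalized so that $w(1)=1$. Its degree is at most $2JN$. Before normalization, the integral over $[0,N^{-2}]$ is at least $(0.16/N^2)^J/J$, and the integral over $[\gamma,1]$ is at most $(N^4\gamma)^{-J}/J$. Hence $1-w(\gamma)\le(0.16N^2\gamma)^{-J}\le2^{-J}$. ∎

### 3.2 Construction of the Loss

**Theorem 1.** *Let $2/3\le\pi_0<1$ and $0<\epsilon<1/2$. There is a bounded $k$-pair loss that is $\epsilon$-robust at every prior $\pi_+\in[\pi_0,1)$, where*
$$k=O_{\pi_0}\big(\epsilon^{-1/2}\log(1/\epsilon)\big)\ \text{ if }\pi_0>2/3,\qquad k=O(\epsilon^{-5/2})\ \text{ if }\pi_0=2/3.$$

**Proof.** Put $B=1+1/(2\pi_0-1)\in(2,4]$ and $\beta=\log(4/B)$. Choose the parameters as follows.

- If $B<4$, take $\lambda=\lceil(2/\beta)\log(20/\epsilon)\rceil$ and $m=\lceil2\lambda/\beta\rceil$.
- If $B=4$, take $\lambda=\lceil60/\epsilon\rceil$ and $m=\lambda^2$.

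Let $E=e^{\lambda^2/m-\beta\lambda}$. In both cases,
$$E\le3,\qquad 5E/\lambda\le\epsilon/4,\qquad 2^{-4m}\le\epsilon/12 .$$
Take $H$ from Lemma 1, and $w$ from Lemma 2 with $J=4m$ and $\gamma=\epsilon/12$. Write $z=s/\mu$, so that $z-p=G/\mu$. Define
$$\Psi(p,z)=w(p)\,H\!\left(\frac z{Bp}\right)^2(z-p).$$

Since $p^{4m}$ divides $w$, the function $\Psi$ is a polynomial. Its monomials $p^\ell z^i$ have $\ell\le\deg w$ and $2m\le i\le4m$. By (3),
$$(\rho\mu^2)^{2m}\,p^\ell z^i=p^\ell A_1^{4m-i}A_2^{i-2m}.$$
The right side is the expectation of a product of $\ell$ values of $a$ and $2m$ statistics from (3), evaluated on disjoint pairs. Summing over monomials gives a bounded loss on $k=4m+\deg w=O(m/\sqrt\epsilon)$ pairs with
$$R^\eta_\Lambda(f)=-(\rho\mu^2)^{2m}\,\Psi(p,z).$$
Its coefficients depend only on $\pi_0$ and $\epsilon$.

If $G\le0$, then $\Psi\le0$. If $G>0$, then $r=z/p$ lies in $(1,B]$. Lemma 1 gives $|1-H(r/B)|\le Er^{-\lambda}$, and so $|1-H(r/B)^2|\le5Er^{-\lambda}$. Since $(r-1)r^{-\lambda}\le1/\lambda$,
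$$|\Psi-G/\mu|\le p(r-1)\big(5Er^{-\lambda}+1-w(p)\big)\le\frac{5E}\lambda+3\max\{\gamma,2^{-4m}\}\le\frac\epsilon2 .$$
The premise of (2) says that $G(f_1)\ge\max\{G(f_2),0\}+\epsilon$. It follows that $\Psi$ is larger at $f_1$ than at $f_2$ by at least $\epsilon/\mu-\epsilon>0$. ∎

The noise rates enter the risk only through a positive factor, as they do for symmetric losses under uniform noise. The proof uses only $0\le a\le1$. It therefore also covers the risk of any nonnegative loss with $l(\cdot,1)+l(\cdot,-1)=1$, such as the sigmoid loss, by taking $a(x)=l(f(x),1)$.

## 4. Limits of Robust Learning Without Noise Rates

The classical results on incomplete polynomials do not give a converse. A robust risk need not approximate the gain. It may follow any monotone transformation of the gain, and it may mix different powers of $\rho$. Sections 4.2 and 4.3 handle these two possibilities.

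Throughout this section, $\pi_+$ is fixed and $\epsilon\le\pi_-/12$. Positive constants $c,C$ depend only on $\pi_+$. We use two standard facts about a real polynomial $q$ of degree at most $N$, with $|q|\le1$ on an interval $I$ (Borwein and Erdélyi, 1995).

- **(P1)** Chebyshev's inequality: $|q(t)|\le\exp\big(2N\sqrt{\operatorname{dist}(t,I)/|I|}\big)$ for real $t$.
- **(P2)** The coefficients of $q$ have modulus at most $C_I^N$, where $C_I$ depends only on $I$. One may take $C_{[1/2,1]}=15$. This follows from the Bernstein–Walsh bound on the unit circle and Cauchy's estimate.

### 4.1 Polynomial Form of the Noisy Risk

A single distribution suffices. Let $x$ be uniform on $[0,1]$, with $y=-1$ exactly when $x<\pi_-$. Every pair is then perfect.

Consider the $\pm1$-valued classifiers that are negative exactly on $[\pi_--(p+G)/2,\ \pi_-+(p-G)/2)$. They realize every point of
$$\Omega=\{(p,G):2\epsilon\le p\le\pi_-,\ 0\le G\le p\}.$$
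They also realize $o=(\pi_-,-\mu\pi_-)$, where $s=0$. For $0<\rho\le1/2$, use the noise rates
$$\eta_S=(1-\rho+\rho\mu^2)/2,\qquad \eta_D=(1-\rho-\rho\mu^2)/2. \tag{4}$$

**Lemma 3.** *Under (4), the risk of any $k$-pair loss on $\pm1$-valued classifiers has the form*
$$R^\eta_\Lambda(f)=\mathrm{const}-\sum_{i=0}^k\rho^i\,\Phi_i(p,G).$$
*Each $\Phi_i$ is a polynomial that is divisible by $s^i$, has degree at most $2i$ in $G$, has total degree at most $2k$, and vanishes at $o$.*

**Proof.** Put $r_1=p$, $r_0=1-p$, $s_1=s$ and $s_0=-s$. Then $\mathbb E[y\,\mathbb I[a(x)=u]]=\mu r_u-s_u$. Since $\alpha=-\rho\mu^2$, equation (1) gives
$$\Pr(a(x)=u,\ a(x')=v,\ \tilde\tau=t)=\tfrac12\big[r_ur_v+t\rho\,(s_us_v-\mu r_us_v-\mu r_vs_u)\big].$$
The risk is a linear combination of products of $k$ such terms. This gives the degree and divisibility claims. It also gives $\Phi_i(o)=0$ for $i\ge1$. Choose the constant so that $\Phi_0(o)=0$. ∎

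Write $\|\Phi\|=\max_\Omega|\Phi|$. Call $\Phi$ *$\zeta$-monotone* if
$$\Phi(p,G)\ge\max\{\Phi(p',G'),0\}-\zeta$$
whenever both points lie in $\Omega$ and $G\ge G'+\epsilon$.

Suppose that $\Lambda$ is $(\epsilon,\rho_0)$-robust and $\rho_0<\rho\le1/2$. Apply (2) with $f_2$ at $(p',G')$ and at $o$. This shows that $\sum_i\rho^i\Phi_i$ is nonzero and $0$-monotone.

The term $\Phi_0$ depends only on $p$ and vanishes at $p=\pi_-$. Comparing the points $(p,\epsilon)$ and $(p',0)$ for all $p,p'$ shows that
$$\Phi_0\text{ is }\zeta\text{-monotone}\quad\Longrightarrow\quad\|\Phi_0\|\le\zeta. \tag{5}$$

### 4.2 Growth of Nearly Monotone Polynomials

Let $\kappa=\sqrt{\mu/(1+\mu)}$. Then $1/\kappa>1$ always, and $1/\kappa>2$ exactly when $\pi_+<2/3$. Fix $\sigma\in(1,1/\kappa)$, with $\sigma>2$ if $\pi_+<2/3$.

**Lemma 4.** *There are a signed measure $\omega$ on $(0,1)$ and a number $u_0\in(0,1)$ such that:*

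1. *$\int d\omega=0$, $\int\log u\,d\omega=-1$ and $\int(1+\log^2u)\,d|\omega|<\infty$.*
2. *$\omega$ is nonnegative on $(0,u_0)$.*
3. *Every nonzero polynomial $h$ of degree at most $2n$ that is divisible by $(u+\mu)^j$ satisfies $\int\log|h|\,d\omega\ge\sigma j-2n$.*

**Proof.** Let $V$ have the Cauchy density $t/(\pi(t^2+v^2))$, and let $\omega_t$ be the law of $V^2/(1+V^2)$. For $\chi\in\mathbb C$, the Poisson formula gives
$$\mathbb E\log|V^2-\chi^2|=\log\big(t^2+2|\operatorname{Im}\chi|\,t+|\chi|^2\big).$$
For complex $\xi\ne1$, set $\chi^2=\xi/(1-\xi)$. Then $v^2/(1+v^2)-\xi=(1-\xi)(v^2-\chi^2)/(1+v^2)$, so
$$\int\log|u-\xi|\,d\omega_t=\log|1-\xi|+\log\big(t^2+2|\operatorname{Im}\chi|\,t+|\chi|^2\big)-2\log(1+t). \tag{6}$$
For $\xi=1$, only the last term is present.

For a function of $t$, write $\Delta F=F(2\delta)-2F(\delta)+F(\delta/2)$. For $b>0$, let
$$D(b)=\Delta\big[2\log(t+b)\big]=2\log\Big(1+\frac{b\delta}{2(b+\delta)^2}\Big).$$
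As $\delta\to0$, we have $D(\kappa)/D(1)\to1/\kappa$. Fix $\delta$ so that this ratio is at least $\sigma$, and set $\omega=\Delta\omega_t/D(1)$.

The total mass is zero, and the integrability claim holds for each $\omega_t$. The second difference of the Cauchy densities at $v=0$ equals $1/(2\pi\delta)>0$. By continuity, part 2 follows.

Let $U(\xi)=\int\log|u-\xi|\,d\omega$. The middle term of (6) is convex in $\log t$, being the logarithm of a polynomial with nonnegative coefficients. Hence $U(\xi)\ge-1$ for every $\xi$. At $\xi=0$ this term is linear in $\log t$, so $U(0)=-1$. At $\xi=-\mu$ it equals $2\log(t+\kappa)$, so $U(-\mu)\ge\sigma-1$.

Summing $U$ over the roots of $h$ gives at least $j(\sigma-1)-(2n-j)=\sigma j-2n$. ∎

For integers $1\le j\le n$, say that a nonzero polynomial $\Phi(p,G)$ has *type $(j,n)$* if it is divisible by $s^j$ and has degree at most $2n$ in $G$. Define
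$$M(g)=\max\big\{|\Phi(p,G)|:(p,G)\in\Omega,\ \epsilon\le G\le\max(g,2\epsilon)\big\},\qquad\psi=\log M .$$
The function $M$ is positive and nondecreasing. Put $p_0=3\epsilon/u_0$.

**Lemma 5.** *Let $\Phi$ have type $(j,n)$ and be $\zeta$-monotone with $\zeta\le\epsilon^{11n}\|\Phi\|$. Then*
$$\Phi(p,G)\ge(1-\epsilon)M(G-\epsilon)\qquad\text{for }(p,G)\in\Omega\text{ with }G\ge3\epsilon, \tag{7}$$
$$\psi(p_1)-\psi(p_0)\le(2n-\sigma j)\log(p_1/p_0)+Cn\qquad\text{for }p_0\le p_1\le\pi_- . \tag{8}$$

**Proof.** *Step 1: comparing $\Phi$ with $M$.* Let $g\ge2\epsilon$. If $(p,G)\in\Omega$ and $g<G\le2g$, then $|\Phi|\le M(g)$ on $\{p\}\times[g/2,g]$. By (P1), $|\Phi(p,G)|\le e^{6n}M(g)$. Since $M$ is constant below $2\epsilon$, we get
$$\psi(2g)\le\psi(g)+6n\qquad\text{for all }g>0. \tag{9}$$
Applying (P1) on $\{p\}\times[\epsilon,2\epsilon]$ also gives
$$\log|\Phi(p,G)|\le\psi(G)+6n\,\mathbb I[G<\epsilon]\qquad\text{on }\Omega. \tag{10}$$
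These bounds imply $\|\Phi\|\le\epsilon^{-9n}M(2\epsilon)$. Hence $2\zeta\le\epsilon M(2\epsilon)$.

Monotonicity gives $\Phi\ge-\zeta$ at points of $\Omega$ with gain at least $\epsilon$. At such points, $|\Phi|\le\max\{\Phi,0\}+\zeta$. For $G\ge3\epsilon$, compare $(p,G)$ with a point attaining $M(G-\epsilon)$. This yields $\Phi(p,G)\ge M(G-\epsilon)-2\zeta$, which proves (7).

*Step 2: averaging over scales.* For $0<u\le1$, define
$$I(u)=\int_{p_0}^{p_1}\log|\Phi(p,pu)|\,\frac{dp}p,\qquad S(u)=\int_{p_0}^{p_1}\psi(pu)\,\frac{dp}p .$$
For each $p\in[p_0,p_1]$, the polynomial $u\mapsto\Phi(p,pu)$ is divisible by $(u+\mu)^j$, and it is nonzero by (7). Lemma 4 gives
$$\int I\,d\omega\ge(\sigma j-2n)\log(p_1/p_0). \tag{11}$$
The integrals may be exchanged because the integrand is bounded above. By (7), it is also bounded below on $u\ge u_0$, which carries the negative part of $\omega$.

*Step 3: replacing $I$ by $S$.* By (10) and $p_0\ge\epsilon$, we have $I(u)-S(u)\le6n\log(1/u)$ for all $u$. For $u\ge u_0$, inequality (7) gives
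$$S(u)-I(u)\le2\epsilon\log(1/\epsilon)+\int_{3\epsilon}^\infty\frac{\psi(g)-\psi(g-\epsilon)}g\,dg .$$
For $b\ge3\epsilon$, telescoping and (9) give
$$\int_b^{2b}[\psi(g)-\psi(g-\epsilon)]\,dg\le\epsilon\,[\psi(2b)-\psi(b/2)]\le12n\epsilon .$$
Divide by $b$ and sum over $b=3\epsilon\cdot2^i$. This shows that $S(u)-I(u)\le9n$ for $u\ge u_0$.

Use the first bound on the positive part of $\omega$ and the second on its negative part. We obtain
$$\int I\,d\omega\le\int S\,d\omega+Cn. \tag{12}$$

*Step 4: evaluating $S$.* Let $\Gamma=\psi(p_1)-\psi(p_0)$. A change of variables gives
$$S(u)-S(1)=\int_u^1\big[\psi(tp_0)-\psi(tp_1)\big]\frac{dt}t .$$
By (9), the bracket differs from $-\Gamma$ by at most $Cn(1+\log(1/t))$. Therefore
$$|S(u)-S(1)-\Gamma\log u|\le Cn(1+\log^2u).$$
Part 1 of Lemma 4 now gives $\int S\,d\omega\le-\Gamma+Cn$. Together with (11) and (12), this proves (8). ∎

The left side of (8) is nonnegative. If $\sigma>2$ and $n$ is close to $j$, the right side is negative for large $p_1/p_0$. This conflict drives the next theorem.

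### 4.3 Impossibility When the Prior Is Below 2/3

**Theorem 2.** *Let $1/2<\pi_+<2/3$. There are $\epsilon_0,c>0$, depending only on $\pi_+$, such that for all $\epsilon\le\epsilon_0$ and $\rho_0\in(0,1)$, every $(\epsilon,\rho_0)$-robust $k$-pair loss has*
$$k\ge c\,\rho_0^{-c}.$$
*In particular, no $\epsilon$-robust loss exists for any $k$.*

**Proof.** Choose $\theta\in(0,1/2)$ so that $K:=(1+\theta)^2/(1-\theta)<\sigma/2$. If $n\le Kj$, then $\sigma j-2n\ge cn$. With $p_1=\pi_-$, inequality (8) would then give $c\log(\pi_-u_0/(3\epsilon))\le C$. This fails for small $\epsilon$.

We can thus fix $\epsilon=\epsilon_0$ so that

> (∗) no polynomial satisfies the hypotheses of Lemma 5 with $n\le Kj$.

It suffices to treat this value, since robustness for a smaller $\epsilon$ implies robustness for $\epsilon_0$. We may also assume $\rho_0<1/4$.

Take the polynomials $\Phi_i$ of Lemma 3. For $\rho>0$, let $\nu(\rho)$ be the largest index maximizing $\rho^i\|\Phi_i\|$. This is a nondecreasing function with values in $\{0,\dots,k\}$. Set $b=(\epsilon^{11}/120)^{3/\theta}$. We claim that
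$$\nu(\rho/b)>(1+\theta)\,\nu(b\rho)\qquad\text{whenever }2\rho_0<\rho\le1/2. \tag{13}$$

Suppose that (13) fails. Write $\nu_-=\nu(b\rho)$, $\nu_+=\nu(\rho/b)$ and $T=\max_i\rho^i\|\Phi_i\|>0$. The maximizing properties of $\nu_\pm$ give
$$\rho^i\|\Phi_i\|\le b^{\operatorname{dist}(i,[\nu_-,\nu_+])}\,T .$$
Put $j=\lceil(1-\theta)\nu_-\rceil$ and $n=\lfloor(1+\theta)\nu_+\rfloor$. Then $n\le Kj$ and $n\le3\nu_-$. Every index outside $[j,n]$ is at distance at least $\ell=\max\{1,\theta n/3\}$ from $[\nu_-,\nu_+]$. Hence
$$\sum_{i\notin[j,n]}\rho^i\|\Phi_i\|\le4b^\ell T. \tag{14}$$

For $t\in[1/2,1]$, consider $\Phi=\sum_{i=j}^n(t\rho)^i\Phi_i$. Since $j\le\nu(\rho)\le n$, there is a point of $\Omega$ at which this polynomial in $t$ has a coefficient of modulus $T$. By (P2), we can choose $t$ so that $\|\Phi\|\ge15^{-n}T$.

The full sum at $t\rho$ is $0$-monotone, because $t\rho>\rho_0$. By (14), $\Phi$ is $\zeta$-monotone with $\zeta=8b^\ell T$. There are two cases.

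- If $n=0$, then $\Phi=\Phi_0$ and $\zeta=8b\|\Phi_0\|<\|\Phi_0\|$. This contradicts (5).
- If $n\ge1$, then $\Phi$ has type $(j,n)$, and $\zeta\le(120\,b^{\theta/3})^n\|\Phi\|=\epsilon^{11n}\|\Phi\|$. This contradicts (∗).

This proves (13). Apply it at $\rho=b^{2i}/2$ for every integer $i\ge0$ with $b^{2i}>4\rho_0$. There are $L\ge\log(1/(4\rho_0))/(2\log(1/b))$ such integers. The resulting strict inequalities form a chain of nonnegative integers. Hence $k\ge(1+\theta)^{L-1}\ge c\rho_0^{-c}$. ∎

The hard instance has deterministic labels, a known prior, and both noise rates below $1/2$.

### 4.4 The Optimal Number of Pairs

**Theorem 3.** *For every $\pi_+\in(1/2,1)$ there is $c>0$ such that, for all sufficiently small $\epsilon$, every $\epsilon$-robust $k$-pair loss has*
$$k\ge c\,\epsilon^{-1/2}\log(1/\epsilon).$$

**Proof.** Let $j$ be the least index with $\Phi_j\ne0$ in Lemma 3. Divide the sum by $\rho^j$ and let $\rho\to0$. This shows that $\Phi=\Phi_j$ is $0$-monotone. By (5), $j\ge1$. Thus $\Phi$ has type $(j,j)$, and Lemma 5 applies. We prove two bounds, which together give the theorem.

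*Step 1: $k\ge cj/\sqrt\epsilon$.* The function $W(p)=\Phi(p,p)/p^j$ is a polynomial of degree at most $2k$. By (7), $W(2p_0)\ge M(p_0)/(4p_0)^j>0$. By (8), for $p_0\le p\le\pi_-$,
$$|W(p)|\le M(p)/p^j\le e^{Cj}(p_0/p)^{(\sigma-1)j}\,W(2p_0).$$
Since $\sigma>1$, there is a constant $L>2$ such that $|W|\le e^{-j}W(2p_0)$ on $[Lp_0,\pi_-]$. For small $\epsilon$, this interval has length at least $\pi_-/2$. Applying (P1) at $2p_0$ gives
$$j\le4k\sqrt{2Lp_0/\pi_-}\le Ck\sqrt\epsilon .$$

*Step 2: $j\ge c\log(1/\epsilon)$.* Write $q_p(G)=\Phi(p,G)$ and $q=q_{\pi_-}$. These polynomials have degree at most $2j$. Let $I=[\pi_-/4,\pi_-/2]$ and $Z=\max_I|q|$. By (7), $Z>0$.

For $p\in[\pi_-/2,\pi_-]$ and $G\in I$, monotonicity gives
$$q(G-\epsilon)\le q_p(G)\le q(G+\epsilon).$$
By (P2), $|q'|\le e^{Cj}Z$ on $[0,1]$. Hence $|q_p-q|\le\epsilon e^{Cj}Z$ on $I$.

By (P1), the same bound, with a larger $C$, holds at $G=-\mu p$, where $q_p$ vanishes. Varying $p$ shows that $|q|\le\epsilon e^{Cj}Z$ throughout $[-\mu\pi_-,-\mu\pi_-/2]$. A second application of (P1) carries this bound back to $I$. Thus $Z\le\epsilon e^{Cj}Z$, as required. ∎

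Theorems 1 and 3 match for every $\pi_+>2/3$. Letting $\epsilon\to0$ shows that no $k$-pair loss is exactly robust at any prior.

The proof also shows that $\Phi_0=0$. Both constant classifiers have $s=0$, so under (4) they receive the same noisy risk, although their errors differ by $\mu$. This is why criterion (2) requires positive gain.

## 5. Analysis of Two Relaxations

### 5.1 Noise of Bounded Strength

A polynomial in $1/\rho_0$ is also an upper bound in the setting of Theorem 2.

**Proposition 1.** *For every $\pi_+\in(1/2,1)$, $\epsilon\in(0,1/2)$ and $\rho_0\in(0,1)$, there is an $(\epsilon,\rho_0)$-robust loss with $k=O(\rho_0^{-2}\mu^{-2}\epsilon^{-4}\log(1/\epsilon))$.*

**Proof.** Estimate $p,A_1,A_2$ by averages over $k/2$ disjoint blocks of two pairs. Put $t=\rho_0\mu\epsilon/2$. If $\hat A_1\ge t$, let $\hat G$ be $\mu(\hat A_2/\hat A_1-\hat p)$ clipped to $[0,1]$. Otherwise let $\hat G=0$. Take $\Lambda=-\hat G$.

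By Hoeffding's inequality, for the stated $k$, all three estimation errors are at most $t\epsilon/12$ with probability at least $1-\epsilon/8$. On this event, the identity $\mu A_2=sA_1$ shows that $|\hat G-\max\{G,0\}|\le\epsilon/4$ whenever $\hat A_1\ge t$. Moreover, $G\ge\epsilon$ implies $A_1\ge2t$, and hence $\hat A_1\ge t$ on this event.

Thus $\mathbb E\hat G\le\max\{G,0\}+3\epsilon/8$ always, and $\mathbb E\hat G\ge G-3\epsilon/8$ when $G\ge\epsilon$. This gives (2). ∎

### 5.2 Losses That Read the Features

Now let $\Lambda$ also depend on the $x_i$ and $x_i'$. Say that it has a *uniform gap* if, for each admissible pair of noise rates, the two risks in (2) differ by at least a positive amount independent of $P,f_1,f_2$. Uniform convergence turns such a gap into a distribution-free sample bound. The losses of Theorem 1 and Proposition 1 have uniform gaps.

**Proposition 2.** *Theorems 2 and 3 hold for bounded feature-dependent losses with a uniform gap.*

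**Proof.** Let $\bar\Lambda$ be the average of $\Lambda$ over independent uniform features in $[0,1]$, with the predictions and noisy labels held fixed. This is an ordinary $k$-pair loss.

In the instance of Section 4.1, compose the label function and both classifiers with $x\mapsto Nx\bmod1$, for an integer $N$. The prior and the errors do not change. As $N\to\infty$, a bounded $1$-periodic function of $(Nx_1,\dots,Nx_k')$ converges weakly to its mean, by the Riemann–Lebesgue lemma.

There are only finitely many patterns of labels and predictions. The risks of $\Lambda$ therefore converge to those of $\bar\Lambda$ on the original instance. The gap survives the limit, so $\bar\Lambda$ satisfies (2) there. This is all that the two proofs use. ∎

The gap assumption cannot be dropped. For a bounded function $\varphi$, equation (1) shows that the four-pair loss
$$\tilde\tau_1\,a_1\,\big(\varphi(x_1')-\varphi(x_2')\big)\cdot\tilde\tau_3\,\big(\varphi(x_3)-\varphi(x_4)\big)$$
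has risk $-\rho^2\mu\operatorname{Cov}(y,\varphi(x))^2\,G$. Sum these losses over the indicators of rational boxes, with positive summable weights. The resulting risk orders classifiers exactly by their error whenever $y$ is not independent of $x$. By Proposition 2, it has no uniform gap once $\epsilon$ is small.

## 6. Conclusion

We determined how far the rate-free guarantee of RoLNiP extends from uniform to conditional noise. For losses of predictions and noisy labels, it never extends exactly. It extends to every positive tolerance if and only if the majority prior is at least $2/3$, and above that value the cost is $\Theta(\epsilon^{-1/2}\log(1/\epsilon))$ pairs.

The exact order at $\pi_+=2/3$ and the best exponent of $\rho_0$ below it remain open. We have not optimized $\epsilon_0$ or controlled the variance of the loss in Theorem 1. The lower bounds concern risk minimization with a fixed loss, and do not apply to procedures that first estimate the noise from the whole sample.
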